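\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\wb}{\overline{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Stochastic Convex Optimization under Relative Smoothness:\\
$O(1/n)$- and $O(1/n^2)$-type Risk Bounds in Bregman Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative smoothness allows deterministic gradient methods to work in the geometry of an arbitrary convex reference function. It has been unclear whether the optimistic risk bounds of stochastic convex optimization (SCO) survive in this generality. We show that they do, at a logarithmic cost that cannot be removed. First, the average of empirical risk minimizers over half-samples has expected excess risk $O(LB\log(\chi n)/n)+\N_n$ in every dimension. Here $n$ is the sample size, $L$ is the relative smoothness constant, $B$ is the Bregman diameter, $\chi$ is the normalized worst-case curvature of the reference function, and $\N_n$ measures the gradient noise at the optimum alone. Second, under relative strong convexity of the expected function, with condition number $\kappa$, the bound becomes $O(LB/n^2+\N_n)$ once $n$ exceeds $\kappa$ times logarithmic factors. Third, the rate $LB\log\chi/n$ is minimax optimal for noiseless problems with $\log n\le\log\chi\le n$. It cannot be derived from a worst-case regret bound, because online regret can be linear with $\chi=O(n^3)$. Finally, we prove a dimension-free concentration inequality for differences of relatively smooth gradients. It yields risk bounds for mini-batch mirror descent, and variance reduction with only logarithmic dependence on $\chi$.
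\end{abstract}

\noindent{\bf Keywords:} Stochastic Convex Optimization, Relative Smoothness, Empirical Risk Minimization, Variance Reduction

\section{Introduction}
In stochastic convex optimization (SCO), we receive independent convex functions $f_1,\dots,f_n$ from an unknown distribution $\PP$ and wish to solve
\[
\min_{w\in\W}\ F(w)=\E_{f\sim\PP}[f(w)]
\]
over a convex set $\W\subset\R^d$. Let $w_*$ be a minimizer and $F_*=F(w_*)$. A solution is judged by its excess risk
\[
\Delta(w)=F(w)-F_*.
\]
Empirical risk minimization (ERM) minimizes $\Fh=\frac1n\sum_i f_i$, whereas stochastic approximation (SA) follows stochastic gradients.

Smoothness makes both approaches fast when there is little noise at $w_*$. For nonnegative smooth losses, \citet{ZYJ17} proved an $\widetilde O(d/n+\sqrt{F_*/n})$ risk bound for ERM. If $F$ is $\lambda$-strongly convex with condition number $\kappa$, they obtained $O(1/[\lambda n^2]+\kappa F_*/n)$ for $n=\widetilde\Omega(\kappa d)$. Their proof combines co-coercivity of gradients with concentration in Hilbert space. The first open problem in their paper is to extend the theory to other geometries.

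A very general formulation is \emph{relative smoothness} \citep{BDX11,BBT17,LFN18}, which involves no norm. A function $f$ is $L$-smooth relative to a convex function $h$ if $Lh-f$ is convex. Distances are replaced by the Bregman divergence
\[
D_h(u,v)=h(u)-h(v)-\ip{\nabla h(v)}{u-v}.
\]
This covers Kullback--Leibler regression and Poisson inverse problems, whose ordinary smoothness constants can be enormous. If $D_h\le B$ on $\W\times\W$, then $T$ steps of mirror descent with exact gradients give error $LB/T$, whatever $h$ is.

The stochastic theory has lacked a corresponding result. Consider the easiest case, \emph{interpolation}, in which $\nabla f(w_*)=0$ almost surely. The known $O(LB/n)$ guarantees bound the reversed divergence $D_F(w_*,w)$ \citep{DEH21,DLLM23}. The excess risk is $D_F(w,w_*)$, and converting one into the other costs a polynomial factor in the worst-case curvature $\chi$ of $h$. Relative smoothness was introduced to avoid exactly this kind of factor. We show that the correct dependence is $\log\chi$.

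\begin{table}[t]
\centering\small
\caption{Excess risk bounds for convex random functions. The first two rows hold with high probability, and the others in expectation. Abbreviations: relatively smooth $\to$ rs, (relatively) strongly convex $F$ $\to$ sc, interpolation $\to$ int.}
\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
 & Setting & Method & Bound\\
\midrule
\citet{ZYJ17} & $\ell_2$-smooth & ERM & $\widetilde O(d/n+\sqrt{F_*/n})$\\
 & $\ell_2$-smooth, sc & ERM & $O(\frac1{\lambda n^2}+\frac{\kappa F_*}{n})$ if $n=\widetilde\Omega(\kappa d)$\\
\midrule
\citet{DEH21}, via (\ref{eq:convert}) & rs, int & SA & $O(LB\sqrt{\chi/n})$\\
\midrule
Theorem \ref{thm:cvx} & rs & averaged ERM & $O(LB\log(\chi n)/n)+\N_n$\\
Corollary \ref{cor:sc} & rs, sc & averaged ERM & $O(LB/n^2+\N_n)$ if $n=\widetilde\Omega(\kappa)$\\
Theorem \ref{thm:lower} & rs, int & any & $\Omega(LB\min\{1,\log\chi/n\})$\\
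\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} summarizes the risk bounds.\footnote{The notations $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors. In our results these do not involve $d$.} The term $\N_n$, defined in (\ref{eq:noise}), involves the random gradient only at $w_*$ and vanishes under interpolation. Our contributions are as follows.
\begin{itemize}
\item The average of ERM solutions over half-samples has risk $O(LB\log(\chi n)/n)+\N_n$ (Theorem \ref{thm:cvx}). The method does not use $h$, so the bound holds for the best reference function.
\item Under relative strong convexity of $F$, the same method has an $O(1/n^2)$-type bound after a dimension-free number of samples (Theorem \ref{thm:sc}).
\item No learner can avoid the factor $\log\chi$ (Theorem \ref{thm:lower}). If the losses arrive in adversarial order, the dependence on $\chi$ must be polynomial (Theorem \ref{thm:online}).
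\item Differences of stochastic gradients concentrate almost as they do in Hilbert space (Theorem \ref{thm:grad}). This gives risk bounds for SA (Theorem \ref{thm:sa}). It also shows that $O(\log(1/\epsilon))$ full gradients suffice for relatively strongly convex problems, together with a number of stochastic gradients that is logarithmic in $\chi$ (Theorem \ref{thm:vr}).
\end{itemize}

\section{Related Work}
We review three lines of work.

\subsection{ERM for Stochastic Optimization}
\citet{SSSS09} showed that ERM can fail on learnable SCO problems. \citet{Fel16} proved that it may need $\Omega(d)$ samples even for smooth losses; see \citet{BL26} for recent lower bounds. \citet{LZZJY18} extended the results of \citet{ZYJ17} to error bound conditions. \citet{CLY23} obtained nearly tight bounds for Lipschitz losses. We borrow from them the splitting of a loss into its linearization at $w_*$ and a nonnegative Bregman remainder. All of these analyses measure regularity with a norm.

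\subsection{Averaging over Subsamples}
The method we analyze is subsample bagging \citep{Bre96,BY02}. \citet{SBW24} showed that it stabilizes any bounded base algorithm, and \citet{Lar23} showed that bagging is an optimal PAC learner. Our contribution is the analysis, which measures stability by a convex potential unknown to the learner.

\subsection{SA beyond Euclidean Smoothness}
If the losses are smooth and $h$ is strongly convex in the same norm, optimistic rates follow from online mirror descent \citep{SST10}. Euclidean $O(1/n^2)$-type bounds for SA were given by \citet{ZZ19}.

Under relative smoothness, \citet{HR21} bound function values assuming a noise bound along the whole trajectory. \citet{DEH21} and \citet{DLLM23} use noise conditions tied to the optimum, and bound $D_h(w_*,w)$ or $D_F(w_*,w)$. \citet{Hen24} proposes a weaker notion of variance, together with a surrogate objective. \citet{DEH21} also obtain variance reduction, with a rate governed by a gain function that compares the geometry at different points. To our knowledge, neither optimistic risk bounds nor variance reduction were known with logarithmic dependence on the curvature of a general $h$.

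\section{Fast Rates under Relative Smoothness}
We state the assumptions, followed by the upper bounds, the lower bounds, and the results for SA.

\subsection{Assumptions}
The functions $h$ and $f$ are continuously differentiable near $\W$, and $\max_{\W}(|f|+\|\nabla f\|)$ is integrable. All minimizers and maximizers are selected measurably.

\begin{ass}\label{a1}
The set $\W$ is compact and convex, $h$ is convex on $\W$, and there are $B>0$ and $\chi\ge1$ such that
\[
D_h\big(v+t(u-v),v\big)\le B\min\{1,\chi t^2\},\qquad \forall u,v\in\W,\ t\in[0,1].
\]
\end{ass}
\begin{ass}\label{a2}
Almost surely, $f$ and $Lh-f$ are convex on $\W$.
\end{ass}
\begin{ass}\label{a3}
The function $F-\lambda h$ is convex on $\W$ for some $0<\lambda\le L$. We write $\kappa=L/\lambda$.
\end{ass}

\paragraph{Remark 1} Assumption \ref{a2} gives $0\le D_f\le LD_h$, and Assumption \ref{a3} gives $D_F\ge\lambda D_h$. Suppose $D_h\le B$ and $h$ is $\beta$-smooth in some norm in which $\W$ has diameter $R$. Then we may take $\chi=\max\{1,\beta R^2/(2B)\}$. In particular, every convex $C^2$ function satisfies Assumption \ref{a1} on a compact convex set. We do not require $h$ to be strongly convex or self-concordant.

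For example, let $h(w)=\sum_jw_j\log w_j$ on the part of the simplex where all $w_j\ge\delta$, with $\delta\le1/e$. The losses
\[
f(w)=\ip aw\log\frac{\ip aw}{y}-\ip aw+y,\qquad a\in[0,1]^d\setminus\{0\},\quad y>0,
\]
satisfy the assumptions with $L=1$, $B=\log(1/\delta)$ and $\chi=1/\delta$. Their ordinary smoothness constant can be of order $1/\delta$.

\subsection{Risk Bounds for Averaged ERM}
Let $n$ be a positive multiple of $4$, discarding up to three samples if necessary. For each $S\subset[n]$ with $|S|=n/2$, let $\wh_S\in\W$ minimize $\frac2n\sum_{i\in S}f_i$ up to error $\varepsilon\ge0$. Any fixed rule may be used, provided it depends only on the unordered collection $(f_i)_{i\in S}$. The output is
\[
\wb=\binom{n}{n/2}^{-1}\sum_{|S|=n/2}\wh_S.
\]
We measure the noise by how much a random linear tilt can lower the minimum of $F$:
\begin{equation}\label{eq:noise}
\N_n=\E\max_{w\in\W}\Big\{8\ip{\nabla\Fh(w_*)-\nabla F(w_*)}{w_*-w}-\Delta(w)\Big\}.
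\end{equation}

\begin{thm}\label{thm:cvx}
Under Assumptions \ref{a1} and \ref{a2},
\[
\E\Delta(\wb)\le \frac{LB\big(96\log(\chi n^2)+12\big)}{n}+\N_n+4\varepsilon.
\]
\end{thm}

\paragraph{Remark 2} Under interpolation, $\N_n=0$. To compare with earlier results in this case, bound $F(w_*+t(w-w_*))$ below by the tangent at $w$, and above by Assumptions \ref{a1} and \ref{a2}. This gives
\begin{equation}\label{eq:convert}
\Delta(w)\le \chi LBt+D_F(w_*,w)/t,\qquad 0<t\le1.
\end{equation}
An $O(LB/n)$ bound on $D_F(w_*,w)$ therefore yields risk $O(LB\sqrt{\chi/n})$. Theorem \ref{thm:cvx} improves the dependence on both $\chi$ and $n$.

\paragraph{Remark 3} The subsets need not be enumerated. Let $\|\cdot\|$ be the norm with unit ball $\W-\W$. The identity
\[
\ip{\nabla F(u)-\nabla F(v)}{x-y}=D_F(x,v)-D_F(x,u)-D_F(y,v)+D_F(y,u)
\]
implies $D_F(u,v)\le2LB\|u-v\|$. By John's theorem, this norm is within a factor $\sqrt d$ of a Euclidean norm. Averaging over $m$ independent random subsets thus adds at most $2LB\sqrt{d/m}$ to the expected risk, and $m=dn^2$ suffices for Theorem \ref{thm:cvx}. When $h$ and $L$ are known, $n$ deterministic mirror descent steps per subset give $\varepsilon\le LB/n$ \citep{LFN18}.

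\medskip
We now add strong convexity. In the rest of the paper, $\eta\in(0,1/2]$ is a free parameter and
\[
M=\log(\chi/\eta^2).
\]

\begin{thm}\label{thm:sc}
Under Assumptions \ref{a1}--\ref{a3}, if $n\ge600\kappa M\log(1/\eta)$, then
\[
\E\Delta(\wb)\le25\eta LB+2\N_n+8\varepsilon.
\]
\end{thm}
Taking $\eta=1/n^2$ and $\varepsilon=0$ gives the following.
\begin{cor}\label{cor:sc}
If $n\ge1200\kappa\log(\chi n^4)\log n$, then $\E\Delta(\wb)\le25LB/n^2+2\N_n$.
\end{cor}

\paragraph{Remark 4} Let $h=\frac12\|\cdot\|_2^2$, let $\W$ have diameter $R$, and let $\nabla f(w_*)$ have variance $\sigma^2$. Then $\chi=1$ and $\N_n\le8R\sigma/\sqrt n$. Under Assumption \ref{a3}, we also have $\N_n\le32\sigma^2/(\lambda n)$. If the losses are nonnegative and smooth on $\R^d$, then $\sigma^2\le2LF_*$. Thus $\N_n$ specializes to the terms $\sqrt{F_*/n}$ and $\kappa F_*/n$ of \citet{ZYJ17}. Averaging removes the dimension from the other terms, which is impossible for an arbitrary single ERM in Theorem \ref{thm:cvx} \citep{Fel16}.

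\paragraph{Remark 5} Under exact interpolation, a bound comparable to Theorem \ref{thm:sc} follows from (\ref{eq:convert}) and the known linear convergence of $D_h(w_*,w)$. The new content of Theorem \ref{thm:sc} is the noisy case, where no function of $\chi$ multiplies the noise term.

\subsection{Lower Bounds}
The parameter $\chi$ does not appear in the deterministic rate. It must appear in the stochastic one, even for the example in Remark 1.

\begin{thm}\label{thm:lower}
Let $L,B>0$, $\chi\ge64$ and $n\ge1$. There are $\W$ and $h$ satisfying Assumption \ref{a1} with the following property. For every learner that observes $f_1,\dots,f_n$ in full and outputs $w\in\W$, some distribution satisfying Assumption \ref{a2} and interpolation has
\[
\E\Delta(w)\ge\frac{LB}{64}\min\Big\{1,\frac{\lfloor\log_4\chi\rfloor}{n}\Big\}.
\]
\end{thm}
Under interpolation, $\Delta\le LB$ everywhere. Theorems \ref{thm:cvx} and \ref{thm:lower} therefore determine the minimax rate.
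\begin{cor}
For $\chi\ge\max\{n,64\}$, the dimension-free minimax excess risk under Assumptions \ref{a1}, \ref{a2} and interpolation is $\Theta(LB\min\{1,\log\chi/n\})$.
\end{cor}

Dimension-free optimistic rates are usually obtained by online-to-batch conversion. That route is unavailable here.

\begin{thm}\label{thm:online}
For every $n\ge1$, there are $\W$ and $h$ satisfying Assumption \ref{a1} with $B=6$ and $\chi=12n^3$, and a random sequence $f_1,\dots,f_n$, such that the following hold.
\begin{enumerate}
\item Each $f_t$ and each $h-f_t$ is convex. All the $f_t$ and their gradients vanish at a common point of $\W$.
\item Every learner that chooses $w_t\in\W$ before seeing $f_t$ has $\E\sum_{t=1}^nf_t(w_t)\ge n/4$.
\end{enumerate}
\end{thm}

\paragraph{Remark 6} For i.i.d.\ losses in the same geometry, Theorem \ref{thm:cvx} gives risk $O(\log n/n)$ under interpolation.

\subsection{Risk Bounds for SA}
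The central estimate of \citet{ZYJ17} concerns the deviation of a difference of gradients,
\[
e(x,y)=\nabla\Fh(x)-\nabla\Fh(y)-\big[\nabla F(x)-\nabla F(y)\big].
\]
The following is a Bregman counterpart for a fixed pair of points.

\begin{thm}\label{thm:grad}
Under Assumptions \ref{a1} and \ref{a2}, fix $n\ge1$, $x,y\in\W$ and $\alpha\in(0,1]$. For every random point $u\in\W$, which may depend on the sample in any way,
\[
\big|\E\ip{e(x,y)}{u}\big|\le\sum_{v=x,y}\E\Big[\alpha D_F(u,v)+\frac{4LM}{\alpha n}D_h(u,v)\Big]+12\eta LB.
\]
In particular, if $n\ge4M$, then $\E\max_{u\in\W}\ip{e(x,y)}{u}\le8LB\sqrt{M/n}+12\eta LB$.
\end{thm}

We apply it to mirror descent, started at any $w_0\in\W$:
\begin{equation}\label{eq:md}
w_{t+1}\in\argmin_{u\in\W}\big\{\ip{G_t}{u}+2LD_h(u,w_t)\big\}.
\end{equation}

\begin{thm}\label{thm:sa}
Under Assumptions \ref{a1} and \ref{a2}, let $G_t$ be the average of $b$ fresh stochastic gradients at $w_t$. Let $\widetilde w$ be the average of $w_1,\dots,w_T$ with weights proportional to $q^{T-t}$. If $q=1$ and $b\ge32M$, then
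\[
\E\Delta(\widetilde w)\le LB\Big(\frac4T+\frac{26M}{b}+20\eta\Big)+\frac{\N_b}{5}.
\]
If Assumption \ref{a3} also holds, $q=1-1/(2\kappa)$ and $b\ge128\kappa M$, then
\[
\E\Delta(\widetilde w)\le LB\big(4e^{-T/(2\kappa)}+24\eta\big)+\frac{\N_b}{4}.
\]
\end{thm}

When full gradients are available, the control variate of SVRG \citep{JZ13} and EMGD \citep{ZMJ13} removes the noise term. An \emph{epoch} starts at $w_0=y$ and runs $T$ steps of (\ref{eq:md}) with
\[
G_t=\nabla F(y)+\frac1b\sum_{i=1}^b\big[\nabla f_{t,i}(w_t)-\nabla f_{t,i}(y)\big],
\]
where the $f_{t,i}$ are fresh samples. The next epoch starts at $w_T$.

\begin{thm}\label{thm:vr}
Under Assumptions \ref{a1}--\ref{a3}, run $K$ epochs with $T\ge6\kappa$ and $b\ge4096\kappa^2M$, followed by one step of (\ref{eq:md}) with the exact gradient. The resulting point $w$ satisfies
\[
\E\Delta(w)\le2LB\big(2^{-K}+96\kappa\eta\big).
\]
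\end{thm}

\paragraph{Remark 7} If $F$ is an average of $N$ functions, error $\epsilon LB$ is reached with
\[
O\Big(\big(N+\kappa^3\log(\chi\kappa/\epsilon)\big)\log(1/\epsilon)\Big)
\]
component gradients. Deterministic mirror descent uses $O(N\kappa\log(1/\epsilon))$. Thus $N$ and $\kappa$ can be decoupled without a gain function. We do not claim that the powers of $\kappa$ in this subsection are optimal.

\section{Analysis}
This section proves the upper bounds. The lower bounds are proved in the appendices.

\subsection{The Key Idea}
Fix $y\in\W$ and let $g=D_f(\cdot,y)$. In the unconstrained Euclidean setting, $\sqrt g$ is Lipschitz. This self-bounding property is the source of optimistic rates \citep{SST10}. It has no direct analogue for $D_h$, since $g$ can have a large slope along a segment on which $h$ is affine.

However, $g$ vanishes to second order at $y$. As the segment is shrunk toward $y$, the slope must disappear, and this forces curvature at some intermediate scale. We collect the curvature of $h$ at all scales in one potential. For a convex differentiable $\phi$ and $\rho\ge0$, define
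\[
\phi_\rho(u)=(1+\rho)\,D_\phi\Big(y+\frac{u-y}{1+\rho},\,y\Big),
\qquad
\Psi_y(u)=\int_\eta^{\chi/\eta}h_\rho(u)\,\frac{d\rho}{\rho}.
\]
The map $(\rho,u)\mapsto\phi_\rho(u)$ is a perspective of a convex function, so it is jointly convex. It is nonnegative, and it is nonincreasing in $\rho$ because $D_\phi(y,y)=0$. Hence $\Psi_y$ is convex and continuously differentiable, and
\begin{equation}\label{eq:range}
0\le\Psi_y(u)\le MD_h(u,y).
\end{equation}
Write $J_\phi(a,b)=\phi(a)+\phi(b)-2\phi(\frac{a+b}2)$ for the Jensen gap.

\begin{lemma}\label{lem:key}
Suppose Assumption \ref{a1} holds, and $f$ and $Lh-f$ are convex. Let $g=D_f(\cdot,y)$. For all $a,b\in\W$ and $\alpha\in(0,1]$,
\begin{align}
(1-\alpha)g(a)&\le g(b)+\frac L\alpha J_{\Psi_y}(a,b)+3\eta LB,\label{eq:key1}\\
|g(b)-g(a)|&\le\alpha g(a)+\frac{4L}\alpha J_{\Psi_y}(a,b)+6\eta LB.\label{eq:key2}
\end{align}
\end{lemma}

The same $\Psi_y$ works for every loss, and its Jensen gaps telescope along martingales. For ERM we take $y=w_*$. The learner cannot compute this potential, but averaging over subsamples supplies a suitable martingale without using it.

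\subsection{Proof of Theorem \ref{thm:cvx}}
Let $S$ be a uniform subset of size $n/2$, independent of the sample, and let $s_i$ be the indicator of $i\in S$. Put $\Psi=\Psi_{w_*}$ and
\[
X_i=\E[\wh_S\mid f_1,\dots,f_n,s_1,\dots,s_i],\qquad r_i=\E\Delta(X_i),\qquad\psi_i=\E\Psi(X_i).
\]
Then $(X_i)$ is a martingale in $\W$ with $X_0=\wb$. By Jensen's inequality, $r_i$ is nondecreasing.

\begin{lemma}\label{lem:rec}
Let $\gamma=\N_n+4\varepsilon+12\eta LB$. For $1\le i\le n/4$,
\[
r_{i-1}\le\gamma+24L(\psi_i-\psi_{i-1}).
\]
\end{lemma}

Average this inequality over $i=j+1,\dots,j+k$, where $j+k\le n/4$. Monotonicity of $r_i$ and (\ref{eq:range}) give
\begin{equation}\label{eq:block}
r_j\le\gamma+\frac{24LM}{k}\,\E D_h(X_{j+k},w_*).
\end{equation}
The theorem follows by taking $j=0$, $k=n/4$ and $\eta=1/n$, and using $D_h\le B$.

\subsection{Proof of Lemma \ref{lem:key}}
Inequality (\ref{eq:key1}) is trivial for $\alpha=1$, so let $\alpha<1$. Put $A(\rho)=f_\rho(a)$ and $Z(\rho)=f_\rho(b)$. These functions are convex, nonnegative and nonincreasing, with $A(0)=g(a)$ and $Z(0)=g(b)$. Joint convexity gives
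\[
2f_\rho\Big(\frac{a+b}2\Big)\le A\big((1+\alpha)\rho\big)+Z\big((1-\alpha)\rho\big).
\]
Since $Lh_\rho-f_\rho$ is convex in $u$, it follows that
\begin{equation}\label{eq:scale}
LJ_{h_\rho}(a,b)\ge J_{f_\rho}(a,b)\ge\big[A(\rho)-A((1+\alpha)\rho)\big]-\big[Z((1-\alpha)\rho)-Z(\rho)\big].
\end{equation}

We integrate against $d\rho/\rho$ over $[\eta,\bar\rho]$, where $\bar\rho=\chi/\eta$. As in Frullani's integral, only the ends of the interval contribute. The first bracket integrates to
\[
\int_\eta^{(1+\alpha)\eta}A\,\frac{d\rho}\rho-\int_{\bar\rho}^{(1+\alpha)\bar\rho}A\,\frac{d\rho}\rho
\ \ge\ \log(1+\alpha)\big[A(2\eta)-A(\bar\rho)\big].
\]
The second integrates to
\[
\int_{(1-\alpha)\eta}^{\eta}Z\,\frac{d\rho}\rho-\int_{(1-\alpha)\bar\rho}^{\bar\rho}Z\,\frac{d\rho}\rho
\ \le\ g(b)\log\frac1{1-\alpha}.
\]
Next,
\[
A'(0)=g(a)-\ip{\nabla g(a)}{a-y}=-D_f(y,a)\ge-LB,
\]
so convexity gives $A(2\eta)\ge g(a)-2\eta LB$. Assumption \ref{a1} gives $A(\bar\rho)\le LB\chi/(1+\bar\rho)\le\eta LB$. Thus (\ref{eq:scale}) yields
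\[
\log(1+\alpha)\big[g(a)-3\eta LB\big]\le g(b)\log\frac1{1-\alpha}+LJ_{\Psi_y}(a,b).
\]
Multiply by $(1-\alpha)/\log(1+\alpha)$. Concavity of the logarithm gives
\[
(1-\alpha)\log\frac1{1-\alpha}=(1-\alpha)\log\Big(1+\frac\alpha{1-\alpha}\Big)\le\log(1+\alpha).
\]
Together with $\log(1+\alpha)\ge\alpha(1-\alpha)$, this proves (\ref{eq:key1}).

Inequality (\ref{eq:key1}) bounds $g(a)-g(b)$ as required in (\ref{eq:key2}). For the other sign, apply it with $a$ and $b$ exchanged and with $\alpha/(1+\alpha)$ in place of $\alpha$:
\[
g(b)\le(1+\alpha)g(a)+\frac{(1+\alpha)^2L}{\alpha}J_{\Psi_y}(a,b)+3(1+\alpha)\eta LB.
\]
Since $\alpha\le1$, this proves (\ref{eq:key2}).

\subsection{Proof of Lemma \ref{lem:rec}}
Define
\[
g_i=D_{f_i}(\cdot,w_*),\qquad \ell(w)=\ip{\nabla F(w_*)}{w-w_*},\qquad \xi_i=\nabla f_i(w_*)-\nabla F(w_*).
\]
Optimality of $w_*$ gives $\ell\ge0$ on $\W$, and $\Delta=D_F(\cdot,w_*)+\ell$. Write $\wh=\wh_{\{1,\dots,n/2\}}$ and $\tau=\E[g_1(\wh)+\ell(\wh)]$.

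We first bound $\tau$. By symmetry and $\varepsilon$-optimality, $\E[f_1(\wh)-f_1(w_*)]\le\varepsilon$, which is the same as
\[
\tau\le\varepsilon+\E\ip{\xi_1}{w_*-\wh}.
\]
For a fixed subset $S$, the quantity $\E\ip{\xi_i}{w_*-\wh_S}$ equals the last expectation if $i\in S$, and is zero otherwise. Averaging over $i$ and $S$, and then using (\ref{eq:noise}), we obtain
\begin{equation}\label{eq:tau}
\tau\le\varepsilon+2\,\E\ip{\nabla\Fh(w_*)-\nabla F(w_*)}{w_*-\wb}\le\varepsilon+\frac{\N_n+r_0}4.
\end{equation}

Now fix $i\le n/4$. Given the sample and $s_{<i}=(s_1,\dots,s_{i-1})$, let $a_i$ and $b_i$ be the values of $X_i$ when $s_i=0$ and $s_i=1$, respectively. The conditional probability $p$ of $s_i=1$ lies in $[1/3,2/3]$. Convexity gives
\[
(1-p)\Psi(a_i)+p\Psi(b_i)-\Psi\big((1-p)a_i+pb_i\big)\ge\min\{p,1-p\}\,J_\Psi(a_i,b_i).
\]
Indeed, if $p\le1/2$, write $(1-p)a_i+pb_i=(1-2p)a_i+2p\frac{a_i+b_i}2$; the other case is symmetric. Hence
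\begin{equation}\label{eq:gap}
\E J_\Psi(a_i,b_i)\le3(\psi_i-\psi_{i-1}).
\end{equation}

We need four facts about these points.
\begin{enumerate}
\item $r_{i-1}\le\E\Delta(a_i)$. Given $s_{<i}$, a fixed number of the indices $j\ge i$ are excluded from $S$, each with the same probability. So $X_{i-1}$ is the average over $j\ge i$ of $\E[\wh_S\mid f_1,\dots,f_n,s_{<i},s_j=0]$. Each of these points has the law of $a_i$, and $\Delta$ is convex.
\item $\E D_F(a_i,w_*)=\E g_i(a_i)$, because $a_i$ is independent of $f_i$.
\item $\E\ell(a_i)=\E\ell(\wh)$, because $\ell$ is affine and $\wh_S$ has the same law for every fixed $S$.
\item $\E g_i(b_i)\le\E g_1(\wh)$, because $g_i$ is convex and $b_i$ averages only solutions $\wh_S$ with $i\in S$.
\end{enumerate}
Combine them with (\ref{eq:key1}) for $\alpha=1/2$, with $\ell\ge0$, and with (\ref{eq:gap}):
\[
r_{i-1}\le\E g_i(a_i)+\E\ell(\wh)\le2\tau+12L(\psi_i-\psi_{i-1})+6\eta LB.
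\]
Substituting (\ref{eq:tau}), using $r_0\le r_{i-1}$ and rearranging proves the lemma.

\subsection{Proof of Theorem \ref{thm:sc}}
Let $k=\lceil48\kappa M\rceil$ and $Q=\lceil\log_2(1/\eta)\rceil$. Then $k\le49\kappa M$ and $Q\le3\log(1/\eta)$, so $Qk\le n/4$. Assumption \ref{a3} gives
\begin{equation}\label{eq:growth}
\lambda D_h(w,w_*)\le D_F(w,w_*)\le\Delta(w).
\end{equation}
Hence (\ref{eq:block}) implies
\[
r_j\le\gamma+\tfrac12\min\{r_{j+k},\lambda B\},\qquad j=0,k,\dots,(Q-1)k.
\]
Iterating, and using the bound $\lambda B$ in the last step, we get
\[
r_0\le2\gamma+2^{-Q}\lambda B\le2\N_n+8\varepsilon+25\eta LB.
\]

\subsection{Proof of Theorem \ref{thm:grad}}
Let $U_i=\E[u\mid f_1,\dots,f_i]\in\W$ and $\zeta_i=\nabla f_i(x)-\nabla f_i(y)$. The vector $\zeta_i$ is independent of $U_{i-1}$, and $U_i-U_{i-1}$ has mean zero. Therefore
\[
\E\ip{e(x,y)}{u}=\frac1n\sum_{i=1}^n\E\ip{\zeta_i-\E\zeta_i}{U_i}=\frac1n\sum_{i=1}^n\E\ip{\zeta_i}{U_i-U_{i-1}}.
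\]
For all $a,b\in\W$,
\[
\ip{\zeta_i}{b-a}=\big[D_{f_i}(b,y)-D_{f_i}(a,y)\big]-\big[D_{f_i}(b,x)-D_{f_i}(a,x)\big].
\]
Applying (\ref{eq:key2}) to each bracket gives
\[
\big|\E\ip{e(x,y)}{u}\big|\le\sum_{v=x,y}\frac1n\sum_{i=1}^n\E\Big[\alpha D_{f_i}(U_{i-1},v)+\frac{4L}\alpha J_{\Psi_v}(U_{i-1},U_i)\Big]+12\eta LB.
\]
By independence and Jensen's inequality,
\[
\E D_{f_i}(U_{i-1},v)=\E D_F(U_{i-1},v)\le\E D_F(u,v).
\]
Bounding $\Psi_v$ at the midpoint by its tangent at $a$ shows that $J_{\Psi_v}(a,b)\le D_{\Psi_v}(b,a)$. Along a martingale, the linear terms of these divergences have mean zero. Thus
\[
\sum_{i=1}^n\E J_{\Psi_v}(U_{i-1},U_i)\le\E\Psi_v(U_n)-\Psi_v(U_0)\le\E\Psi_v(u)\le M\,\E D_h(u,v).
\]
This proves the first claim. For the second, let $u$ be a maximizer and take $\alpha=2\sqrt{M/n}$.

\subsection{Proof of Theorem \ref{thm:sa}}
Set $\lambda=0$ when Assumption \ref{a3} is not used. Write $x=w_t$ and $u=w_{t+1}$. For every $z\in\W$, the optimality condition of (\ref{eq:md}) gives
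\[
\ip{G_t}{u-z}\le2L\big[D_h(z,x)-D_h(z,u)-D_h(u,x)\big].
\]
Also, $\ip{\nabla F(x)}{u-z}=\Delta(u)-\Delta(z)-D_F(u,x)+D_F(z,x)$. Since $\lambda D_h\le D_F\le LD_h$,
\begin{equation}\label{eq:step}
\begin{split}
&\Delta(u)+2LD_h(z,u)+LD_h(u,x)\\
&\qquad\le\Delta(z)+(2L-\lambda)D_h(z,x)+\ip{G_t-\nabla F(x)}{z-u}.
\end{split}
\end{equation}

Take $z=w_*$ and condition on the past. With $\Fh$ denoting the average of the current batch,
\[
G_t-\nabla F(x)=e(x,w_*)+\big[\nabla\Fh(w_*)-\nabla F(w_*)\big].
\]
By (\ref{eq:noise}), the bracket contributes at most $(\N_b+\E\Delta(u))/8$ to (\ref{eq:step}) in expectation. For the other term, use Theorem \ref{thm:grad} with $\alpha=1/4$. As $\E e(x,w_*)=0$ and $b\ge32M$,
\[
\E\ip{e(x,w_*)}{w_*-u}\le\frac{3L}4\E D_h(u,x)+\frac14\E\Delta(u)+\frac{16LM}b\E D_h(u,w_*)+12\eta LB.
\]
Writing $d_t=\E D_h(w_*,w_t)$, we obtain
\[
\frac58\E\Delta(w_{t+1})+2Ld_{t+1}\le(2L-\lambda)d_t+\frac{16LM}b\E D_h(w_{t+1},w_*)+\frac{\N_b}8+12\eta LB.
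\]
The first claim follows by using $D_h\le B$, summing over $t$, and applying Jensen's inequality.

For the second, (\ref{eq:growth}) and $b\ge128\kappa M$ give
\[
\frac12\E\Delta(w_{t+1})+2Ld_{t+1}\le2Lq\,d_t+\frac{\N_b}8+12\eta LB.
\]
Multiply by $q^{T-t-1}$ and sum over $t=0,\dots,T-1$. The terms in $d_t$ telescope to at most $2Lq^TB$, and the weights sum to at least one. Jensen's inequality completes the proof.

\subsection{Proof of Theorem \ref{thm:vr}}
Bregman divergences have no triangle inequality, so we track the divergence from the snapshot $y$ to all points of small risk. Define
\[
\Gamma(y)=\max_{z\in\W}\big\{\lambda D_h(z,y)-4\Delta(z)\big\},
\qquad\text{so that}\qquad
\lambda D_h(w_*,y)\le\Gamma(y)\le\lambda B.
\]
Consider one epoch, conditionally on $y$. Let $z$ attain the maximum in $\Gamma(w_T)$. This point depends on all batches of the epoch, which Theorem \ref{thm:grad} permits.

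At step $t$ we have $G_t-\nabla F(w_t)=e(w_t,y)$. Apply Theorem \ref{thm:grad} conditionally on the past, with $\alpha=2\sqrt{M/b}$. Since $4L\sqrt{M/b}\le\lambda/16$, both $u=z$ and $u=w_{t+1}$ satisfy
\[
\big|\E\ip{e(w_t,y)}{u}\big|\le\frac\lambda{16}\E D_h(u,w_t)+\frac{4\E\Delta(u)+\Gamma(y)}{16}+12\eta LB.
\]
Substitute both bounds into (\ref{eq:step}). The left side absorbs the terms in $\Delta(w_{t+1})$ and $D_h(w_{t+1},w_t)$, leaving
\[
2L\,\E D_h(z,w_{t+1})\le\Big(2L-\frac\lambda2\Big)\E D_h(z,w_t)+\frac54\E\Delta(z)+\frac{\Gamma(y)}8+24\eta LB.
\]
We unroll this recursion, using $(1-\frac1{4\kappa})^T\le\frac14$:
\begin{align*}
\lambda\,\E D_h(z,w_T)&\le\frac\lambda4\E D_h(z,y)+\frac52\E\Delta(z)+\frac{\Gamma(y)}4+48\eta LB\\
&\le\frac72\E\Delta(z)+\frac{\Gamma(y)}2+48\eta LB.
\end{align*}
By the choice of $z$, this implies $\E\Gamma(w_T)\le\Gamma(y)/2+48\eta LB$. The snapshot $y_K$ after $K$ epochs therefore satisfies
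\[
\E\Gamma(y_K)\le2^{-K}\lambda B+96\eta LB.
\]
For the final exact step, (\ref{eq:step}) with $z=w_*$ gives $\Delta(w)\le2LD_h(w_*,y_K)\le2\kappa\Gamma(y_K)$. Taking expectations proves the theorem.

\section{Conclusions and Future Work}
Relative smoothness supports $O(1/n)$-type risk bounds and, with relative strong convexity, $O(1/n^2)$-type bounds and variance reduction. Beyond its diameter, the reference function enters only through the logarithm of its worst-case curvature. All the upper bounds rest on Lemma \ref{lem:key}, a Bregman replacement for the self-bounding property.

Several questions remain open.
\begin{enumerate}
\item Our bounds hold in expectation. Does the same averaged ERM satisfy them with exponential tails?
\item For small $\chi$, Theorems \ref{thm:cvx} and \ref{thm:lower} differ by up to a factor $\log n$. We also do not know the optimal logarithms in Theorem \ref{thm:sc}.
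\item To reach error $\epsilon LB$ under interpolation, Theorem \ref{thm:sa} uses $\widetilde O(1/\epsilon^2)$ samples and averaged ERM uses $\widetilde O(1/\epsilon)$. Can one gradient per sample achieve the latter?
\item Can the term $\kappa^3$ in Remark 7 be reduced to $\kappa$, as in Euclidean space?
\end{enumerate}

\appendix
\section{Proof of Theorem \ref{thm:lower}}
Let $k=\lfloor\log_4\chi\rfloor\ge3$ and $d=2^k$. By rescaling $h$ and the losses, we may assume $L=1$ and $B=2\log d$. Index the coordinates by $\omega\in\{\pm1\}^k$, and set
\[
\W=\Big\{w:\sum_\omega w_\omega=1,\ w_\omega\ge d^{-2}\Big\},\qquad h(w)=\sum_\omega w_\omega\log w_\omega.
\]
Here $D_h$ is the Kullback--Leibler divergence, so $D_h\le2\log d$. Bounding it by Pearson's divergence gives
\[
D_h(v+t(u-v),v)\le t^2\sum_\omega\frac{(u_\omega-v_\omega)^2}{v_\omega}\le d^2t^2\le B\chi t^2.
\]
Thus Assumption \ref{a1} holds.

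For $j\in[k]$ and $\sigma\in\{\pm1\}$, define
\[
m_{j,\sigma}(w)=\sum_{\omega:\,\omega_j=-\sigma}w_\omega,\qquad
f_{j,\sigma}=m_{j,\sigma}\log(2d\,m_{j,\sigma})-m_{j,\sigma}+\frac1{2d}.
\]
These losses are convex and nonnegative. By the Cauchy--Schwarz inequality, their second derivative in a direction $v$ satisfies
\[
\frac{m_{j,\sigma}(v)^2}{m_{j,\sigma}(w)}\le\sum_\omega\frac{v_\omega^2}{w_\omega},
\]
so $h-f_{j,\sigma}$ is convex.

Let $p=\min\{1,k/(2n)\}$. For $\theta\in\{\pm1\}^k$, let $\PP_\theta$ give probability $p/k$ to each $f_{j,\theta_j}$ and probability $1-p$ to the zero function. At the point $(1-1/d)e_\theta+d^{-2}\mathbf 1\in\W$, every $m_{j,\theta_j}$ equals $1/(2d)$. All losses and their gradients vanish there, so interpolation holds and $F_*=0$.

For every $w\in\W$ and every $j$, at least one sign $\sigma$ has $m_{j,\sigma}(w)\ge1/2$. For that sign,
\[
f_{j,\sigma}(w)\ge\frac{\log d-1}2\ge\frac B8.
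\]
Draw $\theta$ uniformly. Index $j$ is absent from the sample with probability at least $1-np/k\ge1/2$. On that event, $\theta_j$ is uniform and independent of the output $w$. Hence
\[
\E\Delta(w)=\frac pk\sum_{j=1}^k\E f_{j,\theta_j}(w)\ge\frac{pB}{32}\ge\frac B{64}\min\{1,k/n\}.
\]
Some $\theta$ attains at least this average.

\section{Proof of Theorem \ref{thm:online}}
We use a binary mistake tree, as in \citet{Lit88}. Let $\W$ be the probability simplex on $\{\pm1\}^n$, and let $\delta=1/(4n)$. For a string $s$, let $m_s(w)$ be the total mass of the coordinates with prefix $s$. For nonempty $s$, let $s'$ be $s$ without its last symbol. Define
\[
z_s=m_s-\delta m_{s'}+\delta^2,\qquad
\varphi(z)=\int_0^{\max\{z,0\}}\min\{1,t/\delta^2\}\,dt,\qquad
h=\sum_{1\le|s|\le n}\big[\varphi(z_s)-z_s\big].
\]
The function $\varphi$ is convex and $\delta^{-2}$-smooth, and $\varphi(z)\ge z-\delta^2$.

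We first bound the diameter. Fix $w\in\W$ and let $c_s=1-\varphi'(z_s(w))\in[0,1]$. Then
\[
\frac{\partial h}{\partial w_\omega}=-\sum_{s\text{ prefix of }\omega}c_s+\delta\sum_{s:\,s'\text{ prefix of }\omega}c_s.
\]
The last term lies in $[0,2n\delta]=[0,1/2]$. If $c_s>0$, then $m_s<\delta m_{s'}$ and $c_s\le m_{s'}/\delta$. Thus the $j$-th prefix of $\omega$ with $c_s>0$ has $m_{s'}\le\delta^{j-1}$. The first sum is therefore at most $1+1+\delta+\delta^2+\dots\le5/2$. Every partial derivative lies in $[-5/2,1/2]$, and so
\[
D_h(u,v)\le\ip{\nabla h(u)-\nabla h(v)}{u-v}\le3\|u-v\|_1\le6.
\]
For each length $j$, we have $\sum_{|s|=j}|z_s(u)-z_s(v)|\le2+4\delta\le3$. Consequently,
\[
D_h(v+t(u-v),v)\le\frac{9nt^2}{2\delta^2}=72n^3t^2.
\]
This verifies Assumption \ref{a1} with $B=6$ and $\chi=12n^3$.

Draw $\theta\in\{\pm1\}^n$ uniformly. Let $s_j=(\theta_1,\dots,\theta_{j-1},-\theta_j)$ and $f_t=\sum_{j\le t}\varphi(z_{s_j})$. Both $f_t$ and $h-f_t$ are convex. At the vertex $e_\theta$, every $z_{s_j}$ equals $\delta^2-\delta<0$, so $f_t$ and its gradient vanish there. For every $w\in\W$,
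\[
f_t(w)\ge\sum_{j\le t}\big(m_{s_j}(w)-\delta\big)\ge\frac34-m_{(\theta_1,\dots,\theta_t)}(w).
\]
Given $\theta_1,\dots,\theta_{t-1}$, the point $w_t$ is independent of $\theta_t$. Hence $\E\,m_{(\theta_1,\dots,\theta_t)}(w_t)\le1/2$, and $\E f_t(w_t)\ge1/4$ in every round.

\end{document}
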